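\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage[letterpaper,margin=2.8cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\nn}{\mathbb{N}}
\newcommand{\xxx}{\mathcal{X}}
\newcommand{\fff}{\mathscr{F}}
\newcommand{\arch}{(\fff,\circlearrowleft)}
\newcommand{\NN}{\mathcal{NN}}
\newcommand{\spn}{\operatorname{span}}

\newtheorem{thrm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{rremark}{Remark}

\title{The Universal Approximation Property via Newton Interpolation\\[.4em]
\large An Elementary Proof of the Dynamical Characterization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kratsios characterized the universal approximators on any space homeomorphic to an infinite-dimensional Fr\'echet space in terms of dense orbits of topologically transitive systems on copies of $C(\rr)$. This paper gives a short, elementary proof of that characterization. A Newton interpolation series embeds $C(\rr)$ into the function space and sends a dense orbit of the unit translation into the model class. This replaces the dense Hamel basis, the transfinite induction, the prescribed-orbit theorem for linear operators, and the Anderson--Kadec theorem of the original argument. Neither separability nor local convexity is used.
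\end{abstract}

\section{Introduction}
The classical universal approximation theorems \cite{Cybenko,HSW,LLPS} state that feed-forward networks are dense in various spaces of functions. Kratsios \cite{Kratsios} studied what all dense model classes have in common. The main theorem there, \cite[Theorem 1]{Kratsios}, says that an architecture is universal exactly when it contains dense orbits of topologically transitive systems, defined on copies of $C(\rr)$ whose union is dense in the function space.

The proof in \cite{Kratsios}, which is the only published one that we know of, has three stages. A dense Hamel basis and a transfinite induction yield a dense, linearly independent set of models. Countable parts of this set are then realized as orbits of linear operators, by a theorem which goes back to Grivaux \cite{Grivaux}. Finally, their closed spans are identified with $C(\rr)$ by the Anderson--Kadec theorem \cite{Anderson,Kadets}. The second stage needs further justification outside Banach spaces. Indeed, Schenke and Shkarin \cite[Theorem 1.3]{SS} show that all countable, dense, linearly independent subsets of a separable infinite-dimensional Fr\'echet space are orbits of continuous operators if and only if the space has a continuous norm, and $C(\rr)$ has none. One could substitute the countable dense homogeneity of separable Fr\'echet spaces (see \cite[Section 1]{DKM}), but that argument would rest on a back-and-forth construction and would still need the Anderson--Kadec theorem.

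We avoid all of these results by constructing each piece as an embedded image of $C(\rr)$, so that its topological type is known from the start. The embedding is
\[
h(x)=g+\sum_{n\geq 1} d(x,x_0)\cdots d(x,x_{n-1})\,v_n ,
\]
where $g$ is a given model and $(x_n)$ is a dense orbit of translation on $C(\rr)$. At $x_n$ the series stops with the term in $v_n$, so a small choice of $v_n$ makes $h(x_n)$ a model. If the $v_n$ are linearly independent and decrease fast enough, then $h$ is an embedding, and conjugating translation by $h$ gives the required dynamics.

Several ingredients are borrowed. Moving a known dense orbit into a prescribed set and then conjugating is Grivaux's strategy for linear operators \cite{Grivaux}; see also \cite[Lemma 1.2 and Section 2]{SS}, where successive small corrections leave earlier points untouched. The dense orbit of translation is the easy real version of Birkhoff's example \cite{Birkhoff}. Distances to a dense sequence are the classical coordinates of Fr\'echet and Urysohn. Shrinking independent vectors until series with bounded coefficients are also independent is a known device; see Labuda and Lipecki \cite{LL}. Our contribution is to combine these through Newton's products, which serve both as an interpolation basis and as coordinates.

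Section~\ref{s_background} fixes the terminology. Section~\ref{s_main} states the characterization and the interpolation lemma behind it. Section~\ref{s_applications} applies the same series to two companion results of \cite{Kratsios}. The complete proof of the characterization is in Appendix~\ref{a_main}, and the applications are proved in Appendix~\ref{a_applications}.

\section{Background and Preliminaries}\label{s_background}
\subsection*{Metric Spaces}
The space $C(\rr)$ of continuous real functions on $\rr$ carries the topology of uniform convergence on compact sets. It is separable and is metrized by
\[
d_{ucc}(f,g)\triangleq\sum_{k\geq1}2^{-k}\frac{\sup_{|t|\leq k}|f(t)-g(t)|}{1+\sup_{|t|\leq k}|f(t)-g(t)|}.
\]
The Hilbert cube $Q\triangleq\prod_{n\geq1}[0,1]$ is compact and metrizable in the product topology.

\subsection*{Topological Background}
A \emph{subspace} of a topological space is a subset with the relative topology. An \emph{embedding} is a homeomorphism onto a subspace.

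Let $E$ be an infinite-dimensional Fr\'echet space, regarded as a real vector space, with defining seminorms $q_1,q_2,\dots$. Put $|v|_E\triangleq\sum_{k\geq1}2^{-k}\min\{1,q_k(v)\}$. Then $|v-w|_E$ is a complete metric inducing the topology of $E$, and
\begin{equation}\label{eq_Fnorm}
|v+w|_E\leq|v|_E+|w|_E,\qquad |tv|_E\leq|v|_E\quad\text{for }|t|\leq1.
\end{equation}
The seminorms play no further role. Every finite-dimensional linear subspace of $E$ is closed and, being proper, is nowhere dense.

\subsection*{Universal Approximation Background}
We use the terminology of \cite{Kratsios}, where a \emph{function space} is a topological space of functions, or of equivalence classes of functions.

\paragraph{Notational Conventions}
We write $\nn=\{0,1,2,\dots\}$ and $\phi^n$ for the $n$-th iterate of $\phi$. An empty product equals $1$, and the empty set spans $\{0\}$.

\begin{defn}[Architectures and Universal Approximators]
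An architecture $\arch$ on a function space $\xxx$ consists of a set $\fff$ of functions and a partial map $\circlearrowleft$ from finite tuples in $\fff$ to $\xxx$. The set $\NN$ of its values on non-empty tuples is required to be non-empty. The architecture is a universal approximator if $\NN$ is dense in $\xxx$.
\end{defn}

\section{Main Results}\label{s_main}
The theorem to be proved is the following.

\begin{thrm}[{Characterization: Universality and Transitive Dynamics \cite[Theorem 1]{Kratsios}}]\label{thrm_main}
Suppose that the function space $\xxx$ is homeomorphic to an infinite-dimensional Fr\'echet space. For an architecture $\arch$ on $\xxx$, these conditions are equivalent:
\begin{enumerate}[(i)]
\item $\arch$ is a universal approximator.
\item There are subspaces $\xxx_i\subseteq\xxx$, continuous maps $\phi_i:\xxx_i\to\xxx_i$, and points $g_i\in\NN\cap\xxx_i$, indexed by a set $I$, such that:
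\begin{enumerate}[(a)]
\item $\bigcup_{i\in I}\xxx_i$ is dense in $\xxx$;
\item for each $i$ and all non-empty open $U,V\subseteq\xxx_i$, some $N\in\nn$ satisfies $\phi_i^N(U)\cap V\neq\emptyset$;
\item each orbit $\{\phi_i^n(g_i)\}_{n\in\nn}$ is a dense subset of $\NN\cap\xxx_i$, and of $\xxx_i$;
\item each $\xxx_i$ is homeomorphic to $C(\rr)$.
\end{enumerate}
\end{enumerate}
In that case, the union of the orbits in (c) is dense in $\NN$.
\end{thrm}

\begin{rremark}[The Meaning of Condition (c)]
The words ``and of $\xxx_i$'' are not printed in \cite[Theorem 1]{Kratsios}. Density in $\xxx_i$ is, however, stated in the detailed version \cite[Lemma 2 (iii.c)]{Kratsios} and is used in its proof. Including it strengthens (i)$\Rightarrow$(ii), and without it (ii)$\Rightarrow$(i) is false. To see this, take $\NN=\{0\}$ and the single piece $\xxx_1=\xxx=C(\rr)$, with $g_1=0$ and with $\phi_1$ the unit translation, which is transitive by Lemma~\ref{lem_translation}.
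\end{rremark}

The proof gives somewhat more. Every $\phi_i$ is a homeomorphism conjugate to the unit translation, and the union of the orbits is all of $\NN$. It rests on one lemma, in which no dynamics appear.

\begin{lem}[Interpolation: Embeddings Through a Dense Set]\label{lem_interpolation}
Let $D$ be a dense subset of an infinite-dimensional Fr\'echet space $E$, and let $g\in D$. Let $(x_n)_{n\in\nn}$ be a dense sequence of distinct points in a metric space $(M,d)$. Then there is an embedding $h:M\to E$ with $h(x_0)=g$ and $h(x_n)\in D$ for every $n$.
\end{lem}

Local convexity is not used in the proofs of Lemma~\ref{lem_interpolation} and Theorem~\ref{thrm_main}. Both hold for any infinite-dimensional topological vector space $E$ whose topology comes from a complete metric $|v-w|_E$ satisfying~\eqref{eq_Fnorm}.

\section{Applications}\label{s_applications}
The proof of Theorem~\ref{thrm_main} does not depend on this section.

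\subsection{Exact Representation by Feed-Forward Networks}
Let $\NN_0$ be the set of feed-forward networks from $\rr$ to $\rr$ with a fixed continuous, non-polynomial activation function. This set is dense in $C(\rr)$ by \cite[Theorem 1]{LLPS}. The representation result \cite[Theorem 3]{Kratsios} approximates the models of any universal approximator by images of such networks under embeddings. Interpolating at nodes in $\NN_0$ makes both error terms in that result zero.

\begin{cor}[Representation Without Error]\label{cor_representation}
Let $\arch$ be a universal approximator on a space $\xxx$ as in Theorem~\ref{thrm_main}. There are a sequence $(x_n)_{n\in\nn}$ in $\NN_0$, dense in $C(\rr)$, and embeddings $\Phi_f:C(\rr)\to\xxx$ for $f\in\NN$, such that $\Phi_f(x_0)=f$ and $\Phi_f(x_n)\in\NN$ for all $n$.
\end{cor}

\subsection{Linear Pieces and the Separable Case}
Two refinements of the characterization appear in \cite[Lemma 2]{Kratsios}: the pieces can be taken to be linear, and one piece suffices in a separable space.

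\begin{prop}[Decomposition into Closed Linear Subspaces]\label{prop_linear}
Let $\Phi:\xxx\to E$ be a homeomorphism onto an infinite-dimensional Fr\'echet space, and let $\arch$ be a universal approximator on $\xxx$. Then Theorem~\ref{thrm_main} (ii) can be satisfied with every $\Phi(\xxx_i)$ a closed, separable, infinite-dimensional linear subspace of $E$. If $\xxx$ is separable, it can be satisfied with the single piece $\xxx$.
\end{prop}

For this proposition alone we use the Anderson--Kadec theorem \cite{Anderson,Kadets}: \emph{every separable infinite-dimensional Fr\'echet space is homeomorphic to $\ell^2$.} This cannot be avoided, since the last assertion of the proposition, applied with $\NN=\xxx=E$, implies that theorem.

\section{Conclusion}
The dynamical characterization of universal approximation follows from one interpolation series and one dense orbit. Up to conjugacy, the same system, translation on $C(\rr)$, serves for every universal approximator. The architecture affects only the coefficients of the series.

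\begin{thebibliography}{99}
\bibitem{Anderson} R.~D. Anderson. Hilbert space is homeomorphic to the countable infinite product of lines. \emph{Bull. Amer. Math. Soc.}, 72:515--519, 1966.
\bibitem{Birkhoff} G.~D. Birkhoff. D\'emonstration d'un th\'eor\`eme \'el\'ementaire sur les fonctions enti\`eres. \emph{C. R. Acad. Sci. Paris}, 189:473--475, 1929.
\bibitem{Cybenko} G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems}, 2:303--314, 1989.
\bibitem{DKM} T.~Dobrowolski, M.~Krupski, and W.~Marciszewski. A countable dense homogeneous topological vector space is a Baire space. arXiv:2002.07423, 2020.
\bibitem{Grivaux} S.~Grivaux. Construction of operators with prescribed behaviour. \emph{Arch. Math. (Basel)}, 81:291--299, 2003.
\bibitem{HSW} K.~Hornik, M.~Stinchcombe, and H.~White. Multilayer feedforward networks are universal approximators. \emph{Neural Networks}, 2:359--366, 1989.
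\bibitem{Kadets} M.~I. Kadets. Proof of the topological equivalence of all separable infinite-dimensional Banach spaces. \emph{Funct. Anal. Appl.}, 1:53--62, 1967.
\bibitem{Kratsios} A.~Kratsios. The universal approximation property: characterization, construction, representation, and existence. \emph{Ann. Math. Artif. Intell.}, 89:435--469, 2021. Numbering follows arXiv:1910.03344, version dated November 27, 2020.
\bibitem{LL} I.~Labuda and Z.~Lipecki. On subseries convergent series and $m$-quasi-bases in topological linear spaces. \emph{Manuscripta Math.}, 38:87--98, 1982.
\bibitem{LLPS} M.~Leshno, V.~Ya. Lin, A.~Pinkus, and S.~Schocken. Multilayer feedforward networks with a nonpolynomial activation function can approximate any function. \emph{Neural Networks}, 6:861--867, 1993.
\bibitem{SS} A.~Schenke and S.~Shkarin. Hypercyclic operators on countably dimensional spaces. arXiv:1205.0414, 2012.
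\end{thebibliography}

\appendix
\section{Proofs of Main Results}\label{a_main}

\begin{proof}[Proof of Lemma~\ref{lem_interpolation}]
Replace $d$ by $\min\{1,d\}$ and define continuous functions $p_n:M\to[0,1]$ by
\begin{equation}\label{eq_products}
p_n(x)\triangleq\prod_{0\leq k<n}d(x,x_k).
\end{equation}
Thus $p_n(x_m)=0$ if and only if $n>m$. We choose vectors $v_n\in E$ so that $h(x)\triangleq g+\sum_{n\geq1}p_n(x)v_n$ has the required properties.

\smallskip\noindent\emph{The coefficients.}
Start with $\delta_0=1$. Let $n\geq1$, and suppose that $v_1,\dots,v_{n-1}$ and $\delta_{n-1}>0$ have been chosen. Pick $v_n$ with
\begin{equation}\label{eq_choice}
g+\sum_{k=1}^n p_k(x_n)v_k\in D,\qquad
v_n\notin\spn\{v_1,\dots,v_{n-1}\},\qquad
|v_n|_E<2^{-n}\delta_{n-1}.
\end{equation}
This is possible because the first condition defines a dense set of vectors $v_n$, as $p_n(x_n)\neq0$, and the other two define a non-empty open set. Put
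\[
\delta_n\triangleq\min\Big\{\Big|\sum_{k=1}^n t_kv_k\Big|_E:\ t\in\rr^n,\ \tfrac1n\leq\max_{k\leq n}|t_k|\leq1\Big\}.
\]
Compactness and linear independence give $\delta_n>0$. Setting the last coordinate of $t$ to zero shows that $\delta_1\geq\delta_2\geq\cdots$. Hence
\begin{equation}\label{eq_tail}
\sum_{k>n}|v_k|_E\leq2^{-n}\delta_n\qquad(n\geq1).
\end{equation}
By~\eqref{eq_Fnorm} and completeness, the series $S(t)\triangleq g+\sum_{n\geq1}t_nv_n$ converges uniformly on the cube $Q$ to a continuous map $S:Q\to E$. Therefore $h=S\circ P$ is well defined, where $P:M\to Q$ is the continuous map $P(x)\triangleq(p_n(x))_{n\geq1}$. We have $h(x_0)=g$, and $h(x_n)\in D$ by~\eqref{eq_choice}. It remains to check that $S$ and $P$ are embeddings.

\smallskip\noindent\emph{The map $S$.}
If $s\neq t$ in $Q$, then $1/n\leq\max_{k\leq n}|s_k-t_k|\leq1$ for all large $n$. For such $n$, \eqref{eq_Fnorm} and~\eqref{eq_tail} give
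\[
|S(s)-S(t)|_E\geq\delta_n-2^{-n}\delta_n>0.
\]
So $S$ is a continuous injection of a compact space into a metric space, and hence an embedding.

\smallskip\noindent\emph{The map $P$.}
Suppose that $P(y_j)\to P(x)$. Given $\epsilon>0$, let $k$ be the first index with $d(x,x_k)<\epsilon$. Then $p_k(x)\geq\epsilon^k>0$, so
\[
\lim_j d(y_j,x_k)=\lim_j\frac{p_{k+1}(y_j)}{p_k(y_j)}=\frac{p_{k+1}(x)}{p_k(x)}=d(x,x_k)<\epsilon.
\]
Thus $d(y_j,x)<2\epsilon$ for large $j$, which proves that $y_j\to x$. It follows that $P$ is injective (take $y_j$ constant) and that its inverse is continuous on $P(M)$.
\end{proof}

The next fact is standard, and we include its proof.

\begin{lem}[A Dense Orbit of Translation]\label{lem_translation}
Let $\tau$ be the homeomorphism $f\mapsto f(\cdot+1)$ of $C(\rr)$. There is $u\in C(\rr)$ such that $(\tau^nu)_{n\in\nn}$ is a dense sequence of distinct points. Moreover, for all non-empty open $U,V\subseteq C(\rr)$, some $N\geq1$ satisfies $\tau^N(U)\cap V\neq\emptyset$.
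\end{lem}
\begin{proof}[Proof of Lemma~\ref{lem_translation}]
Let $(f_k)_{k\geq1}$ list each member of a countable dense subset of $C(\rr)$ infinitely often. On the disjoint intervals $[4^k-k,4^k+k]$, set $u(t)\triangleq f_k(t-4^k)$. Extend $u$ continuously, affinely across the gaps and constantly to the left of the first interval. Then $\tau^{4^k}u=f_k$ on $[-k,k]$, so $d_{ucc}(\tau^{4^k}u,f_k)\leq2^{-k}$. Hence the orbit of $u$ visits every non-empty open set infinitely often. Its points are distinct, since a repetition would make it finite. Finally, choose $m<n$ with $\tau^mu\in U$ and $\tau^nu\in V$, and take $N=n-m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm_main}]
Both conditions are preserved by homeomorphisms, so we identify $\xxx$ with an infinite-dimensional Fr\'echet space.

Assume (i), and let $I\triangleq\NN$. For each $g\in I$, apply Lemma~\ref{lem_interpolation} with $D=\NN$, $M=C(\rr)$ and $x_n=\tau^nu$, and call the resulting embedding $h_g$. Define
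\begin{equation}\label{eq_conjugate}
\xxx_g\triangleq h_g(C(\rr)),\qquad \phi_g\triangleq h_g\circ\tau\circ h_g^{-1},
\end{equation}
and take $g=h_g(u)$ as the initial point. Condition (a) holds because the pieces cover $\NN$. Condition (b) is inherited from $\tau$. Condition (c) holds because the points $\phi_g^n(g)=h_g(x_n)$ lie in $\NN$ and are dense in $\xxx_g$. Condition (d) holds because $h_g$ is an embedding.

Assume (ii). By (c), the union of the orbits lies in $\NN$ and its closure contains every $\xxx_i$. By (a), this union is dense in $\xxx$. This gives (i) and the last assertion.
\end{proof}

\section{Proofs of Applications}\label{a_applications}

\begin{proof}[Proof of Corollary~\ref{cor_representation}]
Since $C(\rr)$ is a separable metric space, $\NN_0$ contains a countable set which is dense in $C(\rr)$. This set is infinite; enumerate it without repetition as $(x_n)_{n\in\nn}$. Identify $\xxx$ with a Fr\'echet space and apply Lemma~\ref{lem_interpolation} with $D=\NN$ and $g=f$.
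\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop_linear}]
Identify $\xxx$ with $E$ through $\Phi$, and fix $g\in\NN$. We first find a closed, separable, infinite-dimensional linear subspace $F\ni g$ in which $\NN\cap F$ is dense. If $E$ is separable, take $F=E$. Otherwise, choose a countable set $A_0\subseteq\NN$ which contains $g$ and has infinite-dimensional span. This is possible since no finite-dimensional subspace contains the dense set $\NN$. Given a countable $A_k\subseteq\NN$, its span is separable, so there is a countable set $A_{k+1}$ with $A_k\subseteq A_{k+1}\subseteq\NN$ and $\spn A_k\subseteq\overline{A_{k+1}}$. Then
\[
F\triangleq\overline{\textstyle\bigcup_k A_k}=\overline{\textstyle\bigcup_k\spn A_k}
\]
has the required properties.

The Anderson--Kadec theorem gives homeomorphisms $\alpha:C(\rr)\to\ell^2$ and $\beta:F\to\ell^2$. Define $p_n$ on $\ell^2$ by~\eqref{eq_products}, with $x_n=\alpha(\tau^nu)$ and $d(x,y)=\min\{1,\|x-y\|\}$. Each $p_n$ is $n$-Lipschitz, since its $n$ factors are $1$-Lipschitz with values in $[0,1]$. Consider
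\[
H(x)\triangleq x-x_0+\beta(g)+\sum_{n\geq1}p_n(x)v_n .
\]
The value $H(x_n)$ involves only $v_1,\dots,v_n$, and the coefficient of $v_n$ is non-zero. We can therefore choose $v_n\in\ell^2$ successively so that $\|v_n\|<2^{-n-1}/n$ and $H(x_n)$ lies in the dense set $\beta(\NN\cap F)$. The series converges uniformly, and $R\triangleq H-\operatorname{id}$ is $\frac12$-Lipschitz. Hence $H$ is continuous and $\|H(x)-H(y)\|\geq\frac12\|x-y\|$. It is also onto, since for every $z$ the contraction $x\mapsto z-R(x)$ has a fixed point.

Thus $h_g\triangleq\beta^{-1}\circ H\circ\alpha$ is a homeomorphism of $C(\rr)$ onto $F$, with $h_g(u)=g$ and $h_g(\tau^nu)\in\NN$ for all $n$. Formula~\eqref{eq_conjugate} now gives (a)--(d) as before, with $\xxx_g=F$. In the separable case $F=E$, so a single $g$ suffices.
\end{proof}

\end{document}
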